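# The Conditioning Dimension of Eigenvalue Calibration for Semantic Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Reliability diagrams for semantic embeddings compare the largest eigenvalue of a predicted density matrix with that of a target matrix. For a calibrated model, the two agree if one conditions on the whole prediction, but conditioning on the predicted eigenvalue alone gives only an inequality. We determine exactly what can be achieved between these extremes. For predictions of rank at most $m$ in embedding dimension $d$, and $m\le s<d$, a continuous summary of dimension $k$ can guarantee a target eigenvalue of $1/s$ if and only if $k\ge m(d-s)+\binom{m+1}{2}$. Below this threshold, every summary reports at most $1/(s+1)$ for some perfectly calibrated language model. Without a rank constraint, the least spurious overconfidence achievable with dimension $xd$ converges to $1/(\lfloor x\rfloor+1)$. The case $s=d-1$ extends a form of the Barvinok–Pataki theorem from linear to continuous maps with the same threshold.

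## 1 Introduction

Eigenvalues of semantic embeddings serve as confidence scores for large language models (LLMs). Gruber et al. (2026) developed a calibration theory for these scores, centered on their eigenvalue calibration inequality. It says that, if questions are grouped by predicted eigenvalue, the target eigenvalue of a calibrated model is at most the predicted one. The reliability diagram may therefore show a plateau far below the diagonal even when nothing is wrong with the model. To lift this plateau, they cluster the predicted matrices within each confidence bin.

This raises the question of how much of the prediction a diagram must retain for the inequality to become an equality, or nearly one. We answer it exactly for every rank, embedding dimension and summary dimension.

As an example, take $d=768$, as in the main experiments of Gruber et al. (2026). Condition on the predicted eigenvalue and on soft memberships in five clusters. However these memberships are designed, there is a model that always answers correctly and predicts the eigenvalue $1$, yet has a target eigenvalue of at most $1/764$. For predictions of rank at most $20$, any $229$ continuous statistics admit a calibrated model with target matrix exactly $I/768$.

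Our **contributions** are the following:

- We compute the highest plateau that a summary of a given dimension can guarantee, and obtain a nonlinear Barvinok–Pataki theorem, in Section 3.
- We find the exact dimension needed to reverse the inequality above a given confidence level, and the limiting optimal error, in Section 4.
- We prove the underlying covering theorem, which also applies to hard clusterings with any number of clusters, in Section 5.

## 2 Background

We first recall calibration and covering dimension, and then discuss the closest earlier results.

**Density matrices and calibration.** Let $\mathbb H_d$ be the real symmetric positive semi-definite (p.s.d.) $d\times d$ matrices, and $\mathbb H_d^\Delta$ those of unit trace. We write $\langle A,M\rangle=\operatorname{tr}[AM]$, and $M_+$ for the positive part of a symmetric matrix.

Let $X$ be a question and let the unit vector $Y\in\mathbb R^d$ be the embedding of its reference answer. Any unit vector is allowed as an embedding. Put $\mathbb D_{Y\mid Z}=\mathbb E[YY^\top\mid Z]$. A predictor $\rho\colon\mathcal X\to\mathbb H_d^\Delta$ is **matrix calibrated** if $\mathbb D_{Y\mid\rho(X)}=\rho(X)$ almost surely. Its confidence is $\Lambda_X=\lambda_{\max}(\rho(X))$.

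An LLM defines a predictor through the second moment of its embedded answers. We call it **perfect** if it samples from the conditional law of the reference answer, in which case it is matrix calibrated. For matrix calibrated predictors, Gruber et al. (2026, Theorem 1) prove
$$\lambda_{\max}(\mathbb D_{Y\mid\rho(X)})=\Lambda_X,\qquad \lambda_{\max}(\mathbb D_{Y\mid\Lambda_X})\le\Lambda_X. \tag{1}$$

**Covering dimension.** The **order** of a cover is the largest number of its members with a common point. A compact metric space has dimension at most $k$ if it has finite closed covers of order at most $k+1$ by sets of arbitrarily small diameter (Hurewicz and Wallman, 1941). This holds for compact subsets of $\mathbb R^k$ and of $k$-dimensional semialgebraic sets.

**Elicitation complexity.** The function $-\lambda_{\max}$ is a Bayes risk. Frongillo and Kash (2021) bound the dimension of an elicitable property from which a Bayes risk can be recovered exactly. Such properties have convex fibers. Finocchiaro et al. (2026) study smoothed properties for approximate calibration in classification. We allow nonconvex fibers and determine the loss at every dimension.

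**Fibers of continuous maps.** An extreme point of a set of p.s.d. matrices defined by fewer than $\binom{m+2}{2}$ linear equations has rank at most $m$ (Barvinok, 1995; Pataki, 1998). This gives the case $s=d-1$ of our lower bound for linear summaries.

For nonlinear summaries, the closest results we know concern rank one. A continuous real function on the sphere is constant on some orthonormal basis (Yamabe and Yujobô, 1950), which covers one real statistic. Yang's fiber lemma (see Karasev, 2012, Lemma 2.4) yields a plateau of at most $1/\lceil d/(k+1)\rceil$ in dimension $k$. We show that the true rank-one value is $1/(d-k+1)$ for $1\le k\le d$. At $k=d/2$, these values are $1/2$ and about $2/d$.

Borsuk–Ulam arguments as in DeVore et al. (1989) produce two points in one fiber, but mixing two matrices loses at most a factor of two. Lower bounds on the order of covers of spheres also appear in list replicability (Chase et al., 2023; Blondal et al., 2026).

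## 3 Conditioning Dimension

> **Reliability diagrams as summaries.** A diagram groups questions by a function $Z=\phi(\rho(X))$ of the prediction and reports the target eigenvalue $\lambda_{\max}(\mathbb D_{Y\mid Z})$. Under matrix calibration, $\mathbb D_{Y\mid Z}=\mathbb E[\rho(X)\mid Z]$. We work with population quantities, so any shortfall is caused by the grouping alone.

**Definition 1 (Summary).** A summary is a continuous map $\phi$ from $\mathbb H_d^\Delta$ to a metric space. Its dimension is the covering dimension of its image.

Any $k$ continuous real statistics form a summary of dimension at most $k$. So does a soft clustering with any finite number of clusters, provided that at most $k+1$ weights are nonzero at each prediction. The confidence may be one of the statistics.

A model with at most $m$ answers per question makes predictions of rank at most $m$, so $\Lambda_X\ge1/m$. For integers $1\le m\le s<d$, put
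$$\kappa(m,s)=m(d-s)+\binom{m+1}{2}.$$

**Theorem 1 (Conditioning Dimension).** *Let $1\le m\le s<d$.*

*(a) For every summary of dimension less than $\kappa(m,s)$, there is a perfect LLM, with finitely many questions and at most $m$ answers per question, such that $Z$ is constant and*
$$\lambda_{\max}(\mathbb D_{Y\mid Z})\le\frac1{s+1}.$$

*(b) There is a summary of dimension at most $\kappa(m,s)$ such that, for every matrix calibrated predictor of rank at most $m$, almost surely*
$$\operatorname{rank}\mathbb D_{Y\mid Z}\le s\qquad\text{and hence}\qquad\lambda_{\max}(\mathbb D_{Y\mid Z})\ge\frac1s .$$

All proofs are in Appendix B. The two parts match, so the optimal plateau has a closed form.

They also determine how much sharpness a summary destroys. The least matrix log risk of a predictor that depends only on $Z$ is $\mathbb E[H(\mathbb D_{Y\mid Z})]$, where $H$ is the von Neumann entropy. The next result therefore complements Theorem 3 of Gruber et al. (2026), which treats injective maps.

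**Corollary 1 (Exact Plateau).** *For $1\le m<d$ and $k\ge0$, let*
$$s^*=\min\Big\{d,\ \max\Big\{m,\ \Big\lceil d+\frac{m+1}2-\frac km\Big\rceil\Big\}\Big\}.$$
*Then*
$$\max_\phi\min_\rho\ \mathbb E[\lambda_{\max}(\mathbb D_{Y\mid Z})]=\frac1{s^*},\qquad \min_\phi\max_\rho\ \mathbb E[H(\mathbb D_{Y\mid Z})]=\log s^*.$$
*Here $\phi$ ranges over summaries of dimension at most $k$. The inner optimum is over laws of $(X,Y)$ and matrix calibrated predictors of rank at most $m$.*

*Table 1: The optimal plateau $1/s^*$ for $d=768$. The predicted eigenvalue is at least $1/m$.*

| | $k=5$ | $k=229$ | $k=768$ | $k=1535$ | $k=15170$ |
|---|---|---|---|---|---|
| $m=1$ | 1/764 | 1/540 | 1 | 1 | 1 |
| $m=2$ | 1/767 | 1/655 | 1/386 | 1/2 | 1/2 |
| $m=20$ | 1/768 | 1/768 | 1/741 | 1/702 | 1/20 |

The lowest plateau has a purely geometric formulation.

**Corollary 2 (Nonlinear Barvinok–Pataki Theorem).** *Let $1\le m<d$ and $k+1<\binom{m+2}2$. For every continuous $\phi\colon\mathbb H_d^\Delta\to\mathbb R^k$, the matrix $I/d$ is a convex combination of density matrices of rank at most $m$ from a single fiber of $\phi$. This fails for $k+1=\binom{m+2}2$.*

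For linear $\phi$, one decomposes $I/d$ into extreme points of its own fiber. For nonlinear $\phi$, that fiber may be a single point, so a different one must be found.

## 4 Reversing the Calibration Inequality

We now remove the rank constraint. Define the unavoidable **spurious overconfidence** at dimension $k$ by
$$\varepsilon(k,d)=\inf_{\dim\phi\le k}\ \sup_{\rho}\ \mathbb E\big[\Lambda_X-\lambda_{\max}(\mathbb D_{Y\mid Z})\big],$$
where the supremum is over all laws and all matrix calibrated predictors. If $Z$ determines $\Lambda_X$, the integrand is nonnegative by Jensen's inequality. The expectation is then the expected calibration error shown by the diagram.

**Theorem 2 (Reverse Calibration Inequality).**

*(a) Let $1\le r<d$. The least dimension of a summary such that, for every matrix calibrated predictor,*
$$\lambda_{\max}(\mathbb D_{Y\mid Z})=\Lambda_X\quad\text{a.s. on }\Big\{\Lambda_X>\frac1{r+1}\Big\},$$
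*is $rd-\binom r2$. It is attained by $\phi(M)=(M-I/(r+1))_+$.*

*(b) For every real $x\ge0$,*
$$\lim_{d\to\infty}\varepsilon(\lfloor xd\rfloor,d)=\frac1{\lfloor x\rfloor+1}.$$

The limit is a staircase. With dimension $0.99d$, the worst-case error tends to one. It falls to $1/2$ at dimension $d$, stays there until $2d$, and reaches a small value $\varepsilon$ only at about $d/\varepsilon$.

Classification behaves differently. On diagonal matrices, the summary in (a) has dimension at most $r$, whatever the number of classes. The factor $d$ is due to the eigenvectors.

## 5 Reliability Diagrams with Clusters

Hard clusterings are discontinuous, so Definition 1 does not include them. The following result does apply to them, and it implies Theorem 1(a).

**Theorem 3 (Low-Rank Covering).** *Let $1\le m\le s<d$. Every finite closed cover of $\mathbb H_d^\Delta$ of order at most $\kappa(m,s)$ has a member containing matrices of rank at most $m$ with a convex combination $D$ such that $\lambda_{\max}(D)\le1/(s+1)$.*

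Apply this to the closures of the cells of a finite clustering, and perturb the resulting matrices into their cell. If at most $\kappa(m,s)$ closures meet at any point, then for every $\eta>0$ some perfect LLM has all its predictions in one cell, with
$$\Lambda_X\ge\frac1m-\eta,\qquad \lambda_{\max}(\mathbb D_{Y\mid Z})\le\frac1{s+1}+\eta .$$
To guarantee a fixed error $\varepsilon<1/m$ as $d\to\infty$, at least $(m-o(1))d$ clusters must therefore meet at one matrix, however many clusters there are in total.

These statements fix the clusters before the distribution of questions, whereas Algorithm 1 of Gruber et al. (2026) fits them to the data. For few clusters, a standard maximal inequality covers that case too. Let $X=Y$ be uniform on the sphere and $\rho(X)=YY^\top$. Comparison with Gaussian moments gives $\mathbb E\exp(d(u^\top Y)^2/4)\le\sqrt2$ for unit vectors $u$. For any partition into $N$ cells, with top target eigenvectors $u_1,\dots,u_N$, Jensen's inequality yields
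$$\mathbb E[\lambda_{\max}(\mathbb D_{Y\mid Z})]\le\mathbb E\max_j(u_j^\top Y)^2\le\frac4d\log(\sqrt2N).$$
With eight bins of five clusters each and $d=768$, this is below $0.022$, although $\Lambda_X=1$.

Theorem 3 rests on the following dimension bound. Let $\mathcal A$ be the affine space of symmetric matrices of trace one.

**Proposition 1 (Witness Dimension).** *Let $1\le m\le s<d$, and let $A\colon\mathcal A\to\mathbb H_d$ be continuous and semialgebraic, with $\operatorname{rank}A(Q)\le s$ for all $Q$. Suppose that $\langle A(M),M\rangle>0$ for every density matrix $M$ of rank at most $m$. Then $\dim A(\mathcal A)\ge\kappa(m,s)$.*

The proof accounts for $\kappa(m,s)$ in three stages.

1. The normalized map $M\mapsto A(M)MA(M)$ has odd degree. Hence a generic $m$-dimensional subspace lies in the range of some $A(M)$, which costs $m(d-s)$ dimensions.
2. Repeatedly taking boundaries forces rank drops along a generic flag in that subspace. These cost $m,m-1,\dots,2$ further dimensions.
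3. One last dimension is needed because $A$ is defined on all of $\mathcal A$.

## 6 Conclusion

We determined how far conditioning on a continuous summary can improve the eigenvalue calibration inequality (1). The threshold is $m(d-s)+\binom{m+1}2$, and the same number bounds the overlap required of hard clusterings. Apparent overconfidence in a low-dimensional diagram is therefore compatible with a perfect model.

The results are worst-case statements about population quantities. They are exact for covering dimension. If one counts real coordinates instead, the lower bounds are unchanged, and the Menger–Nöbeling theorem realizes the construction with $2\kappa+1$ coordinates. The exact number of coordinates remains open in general, although Corollary 2 settles it for $s=d-1$. Continuity cannot be dropped from Theorem 1, since conditioning on $\Lambda_X$ and a tie-broken top eigenvector restores equality.

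# Appendix

Appendix A states the standard tools we use, and Appendix B contains the proofs. Proposition 1 implies Theorem 3, which implies the remaining lower bounds.

## A SEMIALGEBRAIC TOOLS

All sets and maps in this section are semialgebraic. "Generic" means outside a semialgebraic subset of smaller dimension, and $\dim\emptyset=-\infty$. For (F1) and (F2), see Bochnak et al. (1998, Sections 2.8 and 9.3). For (F3), see the appendix of McCrory and Parusiński (2011).

**(F1) Dimension.** Maps do not increase dimension, and $\dim(\overline X\setminus X)\le\dim X-1$.

**(F2) Hardt triviality.** A continuous map $X\to T$ is, up to a semialgebraic homeomorphism, a product projection over each piece of some finite partition of $T$. In particular, generic fibers have dimension at most $\dim X-\dim T$. If all fibers have dimension at most $a$, then $\dim X\le\dim T+a$.

**(F3) Chains modulo two.** In a locally compact space, a closed subset $X$ of dimension at most $q$ defines a $q$-chain $[X]$. Two sets define the same chain if and only if their symmetric difference has dimension less than $q$.

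In a triangulation, $\partial[X]$ consists of the $(q-1)$-cells incident to an odd number of $q$-cells. The operator $\partial$ is local, satisfies $\partial\partial=0$, and obeys the product rule. A proper continuous map $f$ induces a map $f_*$ that commutes with $\partial$. The chain $f_*[X]$ is represented by the closure of the set of points with a finite, odd number of preimages in $X$.

We will use the following consequence of (F3).

**(F4) Homotopy.** Properly homotopic maps into a $q$-dimensional space send a $q$-cycle to the same chain. Indeed, the difference is the boundary of a $(q+1)$-chain, and all such chains vanish.

For a subspace $V$ of dimension $p\ge i$, let $\Delta_i(V)$ be the density matrices of rank at most $i$ with range in $V$. Those of rank exactly $i$ form a dense manifold, and
$$\dim\Delta_i(V)=i(p-i)+\binom{i+1}2-1. \tag{2}$$
If $p=i$, then $\Delta_i(V)$ is a convex body with boundary $\Delta_{i-1}(V)$. If $p>i$, the matrices of lower rank have codimension at least $p-i+1\ge2$, so $[\Delta_i(V)]$ is a cycle. We abbreviate $\Delta_m=\Delta_m(\mathbb R^d)$.

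## B MISSING PROOFS

### B.1 Proof of Theorem 1

**(a)** For each $j$, take a finite closed cover of the image of $\phi$, of order at most $\kappa(m,s)$, by sets of diameter at most $1/j$. Apply Theorem 3 to its preimage. By Carathéodory's theorem, the resulting convex combination needs only $N=\binom{d+1}2$ terms.

Pass to a convergent subsequence as $j\to\infty$. We obtain $M_1,\dots,M_N\in\Delta_m$ in a single fiber of $\phi$, and probabilities $p_1,\dots,p_N$, such that $\lambda_{\max}(\sum_xp_xM_x)\le1/(s+1)$.

Ask question $x$ with probability $p_x$. Embed its answers as orthonormal eigenvectors for the nonzero eigenvalues of $M_x$. Let both the LLM and the reference choose among them with these eigenvalues as probabilities. The LLM is perfect, $\rho(x)=M_x$, the summary $Z$ is constant, and $\mathbb D_{Y\mid Z}=\sum_xp_xM_x$.

**(b)** Let $b=d-s+m$, so that $m<b\le d$. Write $M^{(b)}$ for the leading $b\times b$ block of $M$. With eigenvalues in decreasing order, put
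$$\phi(M)=\big(M^{(b)}-\lambda_{m+1}(M^{(b)})I\big)_+ .$$
This map is continuous. Its values are p.s.d. of rank at most $m$, and such $b\times b$ matrices form a set of dimension $m(b-m)+\binom{m+1}2=\kappa(m,s)$.

If $\operatorname{rank}M\le m$, then $\phi(M)=M^{(b)}$. Hence the leading block of $\mathbb D_{Y\mid Z}=\mathbb E[\rho(X)\mid Z]$ is $Z$, whose kernel has dimension at least $d-s$. A null vector of a principal block of a p.s.d. matrix, padded with zeros, is a null vector of the whole matrix. Thus $\operatorname{rank}\mathbb D_{Y\mid Z}\le s$. ∎

### B.2 Proofs of Corollaries 1 and 2

The number $s^*$ is the least $s\in\{m,\dots,d-1\}$ with $\kappa(m,s)\le k$, or $d$ if there is none.

Some summary guarantees $\operatorname{rank}\mathbb D_{Y\mid Z}\le s^*$. This is Theorem 1(b) if $s^*<d$, and is trivial otherwise.

Conversely, every summary admits a predictor with $\lambda_{\max}(\mathbb D_{Y\mid Z})\le1/s^*$. If $s^*>m$, use Theorem 1(a) with $s=s^*-1$. If $s^*=m$, use one question with $m$ equally likely orthogonal answers. Corollary 1 now follows from
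$$\lambda_{\max}(D)\ge1/\operatorname{rank}D,\qquad-\log\lambda_{\max}(D)\le H(D)\le\log\operatorname{rank}D.$$

For Corollary 2, apply Theorem 1(a) with $s=d-1$. Here $\kappa(m,d-1)=\binom{m+2}2-1$, and $I/d$ is the only density matrix with $\lambda_{\max}\le1/d$.

For sharpness, let $\phi(M)$ be the traceless part of $M^{(m+1)}$, which has $\binom{m+2}2-1$ coordinates. On $\Delta_m$, this block has smallest eigenvalue zero, so it is determined by $\phi(M)$. Every mixture of such matrices from one fiber has the same singular block and therefore differs from $I/d$. ∎

### B.3 Proof of Theorem 2

**(a)** We have $\kappa(r,r)=rd-\binom r2$. In smaller dimension, Theorem 1(a) gives a predictor with $\Lambda_X\ge1/r$ and target eigenvalue at most $1/(r+1)$.

The stated summary takes p.s.d. values of rank at most $r$, so its dimension is at most $rd-\binom r2$. The event $\{\Lambda_X>1/(r+1)\}$ equals $\{Z\ne0\}$. On this event, $Z$ determines $\Lambda_X$ and the top eigenspace of $\rho(X)$. Let $P_Z$ be the projection onto that eigenspace, normalized to trace one. Then
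$$\lambda_{\max}(\mathbb D_{Y\mid Z})\ge\langle P_Z,\mathbb E[\rho(X)\mid Z]\rangle=\Lambda_X .$$
Jensen's inequality gives the opposite bound.

**(b)** Put $r=\lfloor x\rfloor$ and $k=\lfloor xd\rfloor\ge rd$, and let $d>r+1$. The summary in (a) has no error when $\Lambda_X>1/(r+1)$, so $\varepsilon(k,d)\le1/(r+1)$. For $r=0$, this bound is trivial.

Corollary 1 with $m=r+1$ gives $\varepsilon(k,d)\ge1/(r+1)-1/s^*$. Here $s^*\ge d(1-x/(r+1))\to\infty$. ∎

### B.4 Proof of Theorem 3

Gluing local witnesses by a partition of unity is a classical device for Alexandrov widths. See Karasev (2012, Theorem 6.2), who follows Tikhomirov's account of results of Sitnikov and Abramov.

Put $\theta=1/(s+1)$ and $\kappa=\kappa(m,s)$. Suppose that a cover by nonempty closed sets $C_1,\dots,C_N$ violates the theorem. Then $\lambda_{\max}>\theta$ on each compact set $\operatorname{conv}(C_j\cap\Delta_m)$. Since $\lambda_{\max}(D)=\max_{W\in\mathbb H_d^\Delta}\langle W,D\rangle$, the minimax theorem gives $W_j\in\mathbb H_d^\Delta$ with
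$$\langle W_j,M\rangle>\theta\qquad\text{for all }M\in C_j\cap\Delta_m. \tag{3}$$
If the intersection is empty, choose $W_j$ arbitrarily.

By compactness, there is $\delta>0$ such that the open $\delta$-neighborhoods $O_j$ of the $C_j$ have order at most $\kappa$, and (3) holds on $O_j\cap\Delta_m$. Choose finite $\delta/2$-nets $N_j\subset C_j$, and define on $\mathbb H_d^\Delta$
$$\psi_j(M)=\max\{0,\delta-\operatorname{dist}(M,N_j)\},\qquad W(M)=\frac{\sum_j\psi_j(M)W_j}{\sum_j\psi_j(M)} .$$
The map $W$ is continuous and semialgebraic, and $\langle W(M),M\rangle>\theta$ on $\Delta_m$. Each value of $W$ is a convex combination of at most $\kappa$ of the $W_j$. Its image therefore has dimension at most $\kappa-1$.

Let $\pi\colon\mathcal A\to\mathbb H_d^\Delta$ be the Euclidean projection, and set $A(Q)=(W(\pi(Q))-\theta I)_+$. A density matrix has at most $s$ eigenvalues above $\theta$, so $\operatorname{rank}A(Q)\le s$. On $\Delta_m$ we have $\langle A(M),M\rangle\ge\langle W(M),M\rangle-\theta>0$. Finally, $\dim A(\mathcal A)\le\kappa-1$ by (F1). This contradicts Proposition 1. ∎

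### B.5 Proof of Proposition 1

Put $k=\dim A(\mathcal A)$ and $n=\dim\mathcal A$. All sets below are semialgebraic. By compactness, there is an open ball $B$ about zero in the space of traceless symmetric matrices such that
$$\langle A(M+E),M\rangle>0\qquad\text{for all }M\in\Delta_m,\ E\in B .$$
In particular, $A(M+E)MA(M+E)\ne0$ for these $M$ and $E$.

**Lifts and shadows.** Let $\mathcal P$ be the space of pairs $(Q,L)$, where $Q\in\mathcal A$ and $L\subset\mathbb R^d$ is a subspace with $\dim L>m$. It has one component for each value of $\dim L$. For $\gamma\subset\mathcal P$, define its *lift* and its *shadow* by
$$\hat\gamma=\{(Q,L,M):(Q,L)\in\gamma,\ M\in\Delta_m(L)\},\qquad \sigma(\gamma)=\{(A(Q),L):(Q,L)\in\gamma\}.$$

The projection $\hat{\mathcal P}\to\mathcal P$ is locally trivial. Its fibers $\Delta_m(L)$ are compact cycles of positive dimension, because $\dim L>m$. Hence, if $\gamma$ is closed and $[\hat\gamma]$ is a $q$-chain, the product rule gives
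$$\partial[\hat\gamma]=[\widehat{\partial\gamma}].$$
Here $\partial\gamma\subset\gamma$ denotes the support of the boundary of $\gamma$, where $\gamma$ is regarded on each component as a chain of degree $q-\dim\Delta_m(L)$.

If $\gamma'\subset\overline\gamma$, then $\sigma(\gamma')\subset\overline{\sigma(\gamma)}$ by continuity. Thus (F1) gives $\dim\sigma(\gamma')\le\dim\sigma(\gamma)$, and
$$\gamma'\subset\overline\gamma,\quad\sigma(\gamma')\cap\sigma(\gamma)=\emptyset\quad\Longrightarrow\quad\dim\sigma(\gamma')\le\dim\sigma(\gamma)-1. \tag{4}$$

On the open subset of $\hat{\mathcal P}$ where $Q-M\in B$, define
$$f(Q,L,M)=\Big(Q-M,\ \frac{A(Q)MA(Q)}{\operatorname{tr}[A(Q)MA(Q)]}\Big)\in B\times\Delta_m .$$
This map is proper, since $L$ and $M$ range over compact sets. The range of its second coordinate lies in $A(Q)L$. Chains are restricted to the domain of $f$ before $f_*$ is applied.

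**Families.** Let $1\le i\le\min\{m,\dim V\}$ and $q=n+\dim\Delta_i(V)$. We call a closed set $\gamma\subset\mathcal P$ an *$(i,V,w)$-family* if:

- **(i)** $A(Q)L\subset V$ and $\dim A(Q)L\le i$ for all $(Q,L)\in\gamma$;
- **(ii)** $\dim\hat\gamma\le q$ and $f_*[\hat\gamma]=[B\times\Delta_i(V)]$ as $q$-chains;
- **(iii)** $\dim\sigma(\gamma)\le w$ and $\dim\sigma(\partial\gamma)\le w-1$.

Given (i), the identity in (ii) says that a generic point of $B\times\Delta_i(V)$ has an odd number of preimages in $\hat\gamma$. We construct one family and then reduce $i$ and $V$, keeping track of $w$.

**Lemma 1 (Initial Family).** *There is an $(m,\mathbb R^d,k+m(s-m))$-family.*

*Proof.* For $m\le e\le s$, let
$$\gamma_e=\{(Q,L):\operatorname{rank}A(Q)=e,\ \ker A(Q)\subset L,\ \dim L=d-e+m\}.$$
Since $e<d$, these sets lie in $\mathcal P$, in distinct components. Let $\gamma$ be the union of their closures. On $\gamma_e$ we have $\dim A(Q)L=m$, so (i) follows from lower semicontinuity of rank.

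For fixed $Q$, the subspace $L$ ranges over a Grassmannian of dimension $m(e-m)$. By (2),
$$\dim\hat\gamma_e\le n+m(e-m)+m(d-e)+\binom{m+1}2-1=n+\dim\Delta_m=q .$$
By (F1), the points added to $\hat\gamma_e$ by taking the closure form a set of dimension less than $q$. They contribute no preimages of a generic point.

Fix $E\in B$. For $t\in[0,1]$, put $A_t=(1-t)I+tA(M+E)$ and
$$\Phi_t(M)=\frac{A_tMA_t}{\operatorname{tr}[A_tMA_t]} .$$
The denominator is positive for $t<1$ because $A_t$ is invertible, and for $t=1$ by the choice of $B$. Thus $\Phi_t$ is a homotopy of self-maps of the cycle $\Delta_m$, starting at the identity. By (F4), a generic $S\in\Delta_m$ has an odd number of preimages under $\Phi_1$. By (F2), the same holds for a generic pair $(E,S)$.

Suppose that $S$ has rank $m$ and $\Phi_1(M)=S$, and put $Q=M+E$. Then the range of $M$ has dimension $m$ and meets $\ker A(Q)$ trivially. There is exactly one $L$ with $(Q,L,M)\in\bigcup_e\hat\gamma_e$, namely $L=\operatorname{range}M\oplus\ker A(Q)$. This proves (ii).

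For (iii), put $w=k+m(s-m)$. We have $\dim\sigma(\overline{\gamma_e})\le k+m(e-m)$, which is at most $w$, and at most $w-1$ if $e<s$.

It remains to bound the shadow of $\partial\overline{\gamma_s}$. The set $U=\{Q:\operatorname{rank}A(Q)=s\}$ is open. Above $U$, the set $\overline{\gamma_s}$ equals $\gamma_s$ and is a Grassmann bundle, hence a manifold without boundary. Therefore $\operatorname{rank}A(Q)<s$ on $\partial\overline{\gamma_s}$, and (4) gives the bound $w-1$. ∎

**Lemma 2 (Slicing).** *Suppose there is an $(i,V,w)$-family with $p=\dim V>i$. Then, for a generic $i$-dimensional $V'\subset V$, there is an $(i,V',w-i(p-i))$-family.*

*Proof.* Let $\gamma$ be the given family and put $g=i(p-i)$. On the relatively open subset $\gamma^\circ\subset\gamma$ where $\dim A(Q)L=i$, the map $(Q,L)\mapsto A(Q)L$ is continuous. It factors through the shadow and takes values in a Grassmannian of dimension $g$.

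Let $\alpha$ be its fiber over a generic $V'$, and put $\gamma'=\overline\alpha$. On $\gamma'\setminus\alpha$ we have $A(Q)L\subsetneq V'$, so (i) holds. By (F1) and (F2),
$$\dim\widehat{\gamma'}\le q-g,\qquad\dim\sigma(\gamma')\le w-g,\qquad\dim\sigma(\alpha\cap\partial\gamma)\le w-g-1. \tag{5}$$
Moreover, $q-g=n+\dim\Delta_i(V')$ by (2).

If $S$ has range $V'$, then every preimage of $(E,S)$ in $\hat\gamma$ satisfies $V'\subset A(Q)L$, and so lies in $\hat\alpha$. The pairs $(E,S)$ without a finite, odd number of preimages form a set of dimension less than $q$. By (F2), those with $\operatorname{range}S=V'$ form a set of dimension less than $q-g$. This proves (ii).

Over a small ball about the generic point $V'$, (F2) identifies $\gamma^\circ$ with the product of $\alpha$ and that ball, separately in each component of $\mathcal P$. The product rule gives $\alpha\cap\partial\gamma'\subset\partial\gamma$, so (5) bounds the shadow of this part of $\partial\gamma'$.

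The rest of $\partial\gamma'$ lies in $\overline\alpha\setminus\alpha$, where $A(Q)L\ne V'$. By (4), its shadow also has dimension at most $w-g-1$. This proves (iii). ∎

**Lemma 3 (Boundary).** *If there is an $(i,V,w)$-family with $\dim V=i\ge2$, then there is an $(i-1,V,w-1)$-family.*

*Proof.* Let $\gamma$ be the given family. Taking boundaries in (ii) gives
$$f_*[\widehat{\partial\gamma}]=[B\times\Delta_{i-1}(V)]$$
in degree $q-1$. Split $\partial\gamma$ into
$$\gamma'=\{(Q,L)\in\partial\gamma:A(Q)L\ne V\},\qquad\beta=\{(Q,L)\in\partial\gamma:A(Q)L=V\}.$$
The set $\gamma'$ is closed and satisfies (i) with $i-1$ in place of $i$.

Let $(Q,L)\in\beta$. Since $m\ge i$, the matrix $A(Q)$ maps a generic $m$-dimensional subspace of $L$ onto $V$. Thus $A(Q)MA(Q)$ has rank $i$ for generic $M\in\Delta_m(L)$. By (F2), the points of $\hat\beta$ that $f$ maps into $B\times\Delta_{i-1}(V)$ form a set of dimension less than $q-1$. They contribute no preimages of a generic point, so $\gamma'$ satisfies (ii).

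Both $\sigma(\gamma')$ and $\sigma(\beta)$ lie in $\sigma(\partial\gamma)$ and have dimension at most $w-1$. Outside $\overline\beta$, the set $\gamma'$ coincides with the cycle $\partial\gamma$. Hence $\partial\gamma'\subset\gamma'\cap\overline\beta$. The shadows of $\gamma'$ and $\beta$ are disjoint, so (4) gives $\dim\sigma(\partial\gamma')\le w-2$. ∎

**Lemma 4 (Final Family).** *If there is a $(1,V,w)$-family with $\dim V=1$, then $w\ge1$.*

*Proof.* Here $\Delta_1(V)$ is a point and $q=n$. Suppose that $w\le0$. Then $\partial\gamma=\emptyset$ by (iii), so $[\hat\gamma]$ is an $n$-cycle in $\hat{\mathcal P}$. The maps
$$h_t(Q,L,M)=Q-(1-t)M-tI/d,\qquad t\in[0,1],$$
form a proper homotopy into the $n$-dimensional space of traceless symmetric matrices.

On $\hat\gamma$, the map $h_1$ factors through $\gamma$. We have $\dim\gamma<n$, because the fibers of the lift have positive dimension. Thus $(h_1)_*[\hat\gamma]=0$, and (F4) gives $(h_0)_*[\hat\gamma]=0$. By (ii), however, a generic $E\in B$ has an odd number of preimages under $h_0$. This is a contradiction. ∎

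**Completion of the proof.** Lemmas 1 and 2 give an $(m,V_m,w_m)$-family with $\dim V_m=m$ and
$$w_m=k+m(s-m)-m(d-m)=k-m(d-s).$$
For $i=m,m-1,\dots,2$, apply Lemma 3 and then Lemma 2. This turns an $(i,V_i,w_i)$-family into an $(i-1,V_{i-1},w_{i-1})$-family with $\dim V_{i-1}=i-1$ and
$$w_{i-1}=w_i-1-(i-1)=w_i-i .$$
Lemma 4 now yields
$$1\le w_1=k-m(d-s)-\sum_{i=2}^mi=k-\kappa(m,s)+1 .$$
Therefore $k\ge\kappa(m,s)$. ∎
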